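# Lower Bounds for Exactly Aggregating Random Utility Preferences over the Reals

Claude

*Autonomous unpublished manuscript*

## Abstract

A group decision can be made by learning a random utility model for each agent and applying a voting rule to the resulting fractional profile. Polynomial-time algorithms are known for a few combinations of model and rule. We determine how far they extend, for deterministic real-number algorithms that may compare numbers and evaluate arbitrary analytic functions of a bounded number of arguments at unit cost.

For $n\ge3$ Thurstone agents and $m$ alternatives, our worst-case lower bounds are unconditional. Finding the exact Borda winner takes $\Theta(m^2n)$ steps, so the known algorithm is optimal. Finding the exact plurality winner takes at least $n2^m/\mathrm{poly}(m)$ steps. In general, a scoring rule is tractable if and only if its scores are a polynomial of bounded degree in the rank.

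For Plackett–Luce agents and fixed $\ell\ge2$, we halve the exponent of the known $m^\ell$ algorithm for top-$\ell$ scoring rules. Under an exponential hardness hypothesis for the border complexity of sparse permanents, the exponent must grow linearly in $\ell$, and we again classify all scoring rules.

## 1 Introduction

Suppose three colleagues are choosing among a hundred venues for a workshop. An assistant has fitted a noisy model of each colleague's taste and must name the venue with the highest expected score. With Gumbel noise, plurality scores have a one-line formula. With Gaussian noise, Borda scores have a short formula, but plurality scores are integrals involving all hundred venues. Has the assistant missed a shortcut? It only needs the name of the winner, and it may use any library of special functions.

This is the aggregation stage in the framework of Mohsin et al. [17], who call the result the *fractional profile winner* (FP-winner). For $n$ agents, each described by a mixture of $k$ models over $m$ alternatives, they give the following algorithms:

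- plurality in time $O(kmn)$ and STV in time $O(km^2n)$, for the Plackett–Luce model (PL);
- scoring rules that reward only the top $\ell$ positions in time $O(k\ell m^\ell n)$, for PL;
- the weighted majority graph, and hence Borda, in time $O(km^2n)$, for both PL and Thurstone's Case V model (TV).

These running times count exact operations on real numbers, including $\exp$ and the normal distribution function. They do not depend on how close the election is. The authors remark that other scoring rules can be hard, but prove no lower bound. We ask:

*Which FP-winners can be found exactly in polynomially many steps, however close the election?*

**Our Contributions.** Our main contribution is an **unconditional lower bound for every scoring rule under TV** (Theorem 5.1). Suppose that the score is a polynomial of degree $q$ in the rank, and that one step may evaluate any analytic function of $r$ arguments. Then finding the FP-winner of $n\ge3$ agents takes at least

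$$(n-2)\binom mp\Big/\binom{r+p}{p}\quad\text{steps, for every }2\le p\le\max(q,2).$$

Three consequences follow.

- For fixed $r$ and $kn\ge3$, the Borda algorithm of [17] is optimal in each of $k$, $m$ and $n$.
- Plurality needs exponential time. This holds even with a unit-cost oracle for Thurstone choice probabilities on any 99% of the alternatives.
- The scoring rules with polynomial-time algorithms of bounded arity are exactly those of bounded degree.

A variant of the proof gives an exponential bound for STV with $3m$ Thurstone agents and fixed $r$.

For **PL**, we improve $m^\ell$ to $m^{\lfloor\ell/2\rfloor}\log^3m$ for fixed $\ell\ge2$, and find the Borda winner in nearly linear time. We also show that a fast winner algorithm gives small approximating circuits for permanents. This yields a second, conditional, classification of scoring rules (Corollary 5.7).

All lower bounds concern the worst-case number of real-number operations of deterministic algorithms. They do not concern bit complexity, or numerical methods whose running time grows as the winner's lead shrinks.

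## 2 Related Work and Discussions

The closest results are the algorithms of [17] and the earlier formulas of Zhao et al. [24] for expected plurality and Borda scores. Scoring rules of low degree also arise in the work of Halpern et al. [14], as those that can be computed from rankings of small subsets. There the obstacle is missing information, whereas our algorithms see the whole model.

Thurstone choice probabilities are known in econometrics as independent multinomial probit probabilities. Probit choice has been described as intractable at least since Domencich and McFadden [8]. Cotton [5] reviews this history and gives recent numerical methods. We know of no earlier proof of a superpolynomial operation count, either for these probabilities or for the winner.

For analytic decision trees, Rabin [21] and Grigoriev et al. [12] bound the number of tests. This cannot give more than $m-1$ here, since that many analytic tests find the winner. Grigoriev and Vorobjov [13] treat computation trees with Pfaffian gates, for membership in polyhedra. Networks of bounded-arity smooth functions were studied as a model of economic computation by Mount and Reiter [18].

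Our proofs build on several known ideas. Counting the derivatives of a superposition goes back to Hilbert's thirteenth problem and Ostrowski [19]. Transcendence degree is a classical source of lower bounds [4, Ch. 5]. Bürgisser [3], who also credits unpublished work of Lickteig, perturbs a test that vanishes on an algebraic hypersurface in order to recover the hypersurface's Taylor expansion. Lemma 4.1 extends this idea to analytic gates and to ties among many alternatives. The latter extension is what makes the Borda bound tight. Lemma 4.2 is in the spirit of independence theorems for iterated integrals [7]. The block encoding in Theorem 5.6 follows Pătraşcu and Williams [20].

## 3 Preliminaries

**Random Utility Models.** Let $A$ be a set of $m\ge4$ alternatives. An agent with parameter $\theta\in\mathbb R^A$ ranks them by the utilities $\theta_a+\epsilon_a$, where the $\epsilon_a$ are i.i.d. with density $\varphi$ and distribution function $\Phi$. In TV, $\varphi(t)=e^{-t^2}/\sqrt\pi$. In PL the noise is Gumbel, and $a$ is first in a set $X\ni a$ with probability $w_a/w(X)$, where $w_a=e^{\theta_a}$ and $w(X)=\sum_{b\in X}w_b$. A $k$-TV or $k$-PL agent is a mixture of $k$ such models.

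**Scoring Rules.** Fix scores $s_1\ge\dots\ge s_m$ with $s_1>s_m$. A *top-$\ell$ rule* has $s_\ell>0=s_{\ell+1}=\dots=s_m$. Let $S_a(\theta)$ be the expected score that one agent gives to $a$. An FP-winner of agents $\theta^1,\dots,\theta^n$ is a maximizer of $\sum_iS_a(\theta^i)$. Fractional STV repeatedly removes an alternative with the least expected plurality score among those remaining.

An alternative that beats exactly $i$ others receives $s_{m-i}$. There are unique numbers $c_j$ with $s_{m-i}=\sum_{j=0}^{m-1}c_j\binom ij$ for $0\le i<m$. Since $\binom ij$ counts the $j$-sets of beaten alternatives,

$$S_a(\theta)=\sum_{X\ni a}c_{|X|-1}\Pr[a\text{ is first in }X].\tag{1}$$

**Definition 3.1 (Degree and width).** The *degree* of a scoring rule is $q=\max\{j:c_j\ne0\}$. Its *width* is $h=\max\{\min(j,m-1-j):c_j\neq0\}$.

| Rule | Degree $q$ | Width $h$ |
|---|---|---|
| Borda | $1$ | $1$ |
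| Plurality | $m-1$ | $0$ |
| Top-$\ell$, with $m\ge2\ell$ | at least $m-\ell$ | $\ell-1$ |
| Veto | $m-1$ | $\lfloor(m-1)/2\rfloor$ |

**Definition 3.2 (Algorithms).** An *algorithm of arity $r\ge2$* is a finite computation tree with real inputs. Each step is one of the following:

- a *gate*, which applies a real-analytic function with open domain to at most $r$ inputs or earlier values;
- a *test*, which branches on whether an input or earlier value is negative, zero or positive.

Gates must be defined whenever they are reached. Leaves are labeled by alternatives, and the *time* $T$ is the depth. The algorithm *finds a maximizer* on an open set of inputs if either

- **(a)** it outputs a maximizer on every input, breaking ties in any way; or
- **(b)** it does so on almost every input, and its gates are definable in one o-minimal expansion of $\mathbb R_{\rm an}$.

Here $\mathbb R_{\rm an}$ is the real field with all analytic functions restricted to compact boxes [9]. Option (b) allows arithmetic, roots, $\exp$, $\log$ and the normal distribution function [23]. We include it to show that the bounds do not come from handling exact ties. The tree may depend arbitrarily on $m$, $n$ and the rule. The FP-winner algorithms of [17] have arity 2.

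**Border Complexity.** A polynomial has *border complexity* at most $s$ if it is a coefficientwise limit of polynomials that have arithmetic circuits of size at most $s$ over $\mathbb C$. In fixed variables and bounded degree, these polynomials form a Zariski-closed set. Extracting the homogeneous parts up to degree $d$ costs a factor polynomial in $d$ [3, Theorem 2.4 and Proposition 3.1].

## 4 The Framework

An algorithm may name the winner without computing any score. Our first lemma says that its tests nevertheless determine the shape of the set on which the leaders are tied. All boxes below are open and nonempty unless called closed.

**Lemma 4.1 (Tie lemma).** Let $F_a(x,y)$, $a\in C$, be real-analytic near $(x_0,y_0)$, where $|C|\ge2$ and $y\in\mathbb R^{|C|-1}$. Suppose that they are all equal at this point, and that the Jacobian in $y$ of $(F_a-F_b)_{b\ne a}$ is invertible there. Let $y=f(x)$ describe the nearby points at which all $F_a$ are equal.

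Suppose an algorithm of arity $r$ and time $T$ finds a maximizer of $F_a(x,y)$ near $(x_0,y_0)$, with any further inputs held fixed. Then for each $d\ge1$ there is a box $B$ such that:

1. the partial derivatives of $f$ of orders $1,\dots,d$, as functions on $B$, have transcendence degree at most $T\binom{r+d+1}{r}$ over $\mathbb C$;
2. if $|C|=2$, the Taylor polynomial of $f$ of degree $d$ at each point of $B$ has border complexity at most $(T+\dim x)(d+1)^{O(r)}$.

Thus each step accounts for only a limited number of algebraically independent derivatives. The second lemma shows that Thurstone scores have many. For nonempty $R\subseteq A$, put

$$H_R(\theta)=\sum_{Y\subseteq A\setminus R}c_{|R|+|Y|-1}\int_{\mathbb R}\prod_{a\in R}\varphi(t-\theta_a)\prod_{b\in Y}\Phi(t-\theta_b)\,dt.$$

By (1) and differentiation under the integral,

$$H_{\{a\}}=S_a,\qquad \partial_bH_R=-H_{R\cup b}\quad(b\notin R).\tag{2}$$

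**Lemma 4.2 (Independence lemma).** Under TV, for a rule of degree $q$ and any $2\le p\le\max(q,2)$, the $\binom mp$ functions $H_R$ with $|R|=p$ are algebraically independent over $\mathbb C$.

Under PL, all derivatives of the scores are rational functions of $m$ weights, so at most $m$ of them are independent. There we use part 2 of Lemma 4.1.

## 5 Limits of Efficient Preference Aggregation

Proofs of the lemmas and theorems are in Appendix B.

### 5.1 Aggregating Thurstone Preferences

**Theorem 5.1.** Consider a scoring rule of degree $q$ and $n\ge3$ TV agents. Every algorithm of arity $r$ that finds an FP-winner has time

$$T\ \ge\ (n-2)\binom mp\Big/\binom{r+p}{p}\qquad\text{for every }2\le p\le\max(q,2).$$

This holds even if all parameters are promised to lie in an arbitrarily small neighborhood of $0$.

With equal mixing coefficients, $n$ agents of type $k$-TV have the same FP-winners as $kn$ agents of type TV. Taking $p=2$ therefore matches the algorithm of [17, Lemma 5.3 and Theorem 5.4].

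**Corollary 5.2.** For fixed arity and $kn\ge3$, finding a Borda FP-winner of $n$ agents of type $k$-TV takes $\Theta(km^2n)$ steps.

**Corollary 5.3.** Let there be $n\ge3$ TV agents.

1. For fixed arity, every $\ell$-approval rule, including plurality and veto, takes at least $n2^m/m^{O(1)}$ steps.
2. For fixed $0<\varepsilon<1$, large $m$ and arity at most $(1-\varepsilon)m$, these rules take at least $n2^{\Omega(\varepsilon^2m)}$ steps.
3. For fixed $r\ge q\ge2$, the optimal time for a rule of degree $q$ lies between $\Omega(m^qn)$ and $O(m^{q+1}n)$.
4. A family of scoring rules, one for each $m$, has polynomial-time algorithms of bounded arity if and only if its degree is bounded.

To see this, note that the scores of $\ell$-approval repeat some value at least $m/2$ times, so $q\ge m/2$. Part 1 follows with $p=\lfloor m/2\rfloor$. For part 2 take $p=\lfloor\varepsilon m/2\rfloor$ and use $\binom mp/\binom{r+p}p\ge(m/(r+p))^p$. The upper bound in part 3 evaluates (1), in which each probability needed is an analytic function of at most $q$ parameter differences. If the degree is unbounded, Theorem 5.1 applies with every fixed $p$ for infinitely many $m$, which gives part 4.

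The exponential bound also holds for two agents, and for the multi-round rule treated in [17].

**Theorem 5.4.** For fixed arity, finding a plurality FP-winner of two TV agents takes at least $2^m/m^{O(1)}$ steps. The same holds for an STV FP-winner of $3m$ TV agents.

### 5.2 Aggregating Plackett–Luce Preferences

Under PL, evaluating (1) directly takes $kn\binom mh m^{O(1)}$ steps for a rule of width $h$. The specific bounds of [17] can be improved by fast multiplication with Cauchy matrices [11].

**Proposition 5.5.** For $n$ agents of type $k$-PL, algorithms of arity 2 find a Borda FP-winner in $O(knm\log^3m)$ steps, and an FP-winner of a top-$\ell$ rule in $O(knm^{\lfloor\ell/2\rfloor}\log^3m)$ steps for each fixed $\ell\ge2$.

For a bipartite graph $\Gamma$, let $\mathrm{per}_\Gamma=\sum_M\prod_{e\in M}z_e$, where $M$ ranges over the perfect matchings.

**Theorem 5.6.** Consider a scoring rule of width $h\ge2$, and put
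$$N=\lfloor h/2\rfloor\,\lfloor\log_2((m-1)/h)\rfloor.$$
Suppose an algorithm of arity $r$ finds an FP-winner of $n\ge2$ PL agents in time $T$. Then for every $\Gamma$ with at most $N$ edges, $\mathrm{per}_\Gamma$ has border complexity at most $Tm^{O(r)}$.

We combine this reduction with one of two hypotheses.

- **(P1)** The border complexity of the permanent is not polynomially bounded.
- **(P2)** There is $\delta>0$ such that, for all large $N$, some $\mathrm{per}_\Gamma$ with at most $N$ edges has border complexity at least $2^{\delta N}$.

(P1) is the border form of Valiant's hypothesis [3]. The stronger (P2) is an algebraic analogue of the bound that Dell et al. [6] derive from the counting exponential time hypothesis. We do not claim that it follows from that hypothesis. Since $N=\Theta(\log\binom mh)$, we obtain the following.

**Corollary 5.7.** Fix the arity and let there be $n\ge2$ PL agents.

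1. Under (P1), veto has no polynomial-time algorithm.
2. Under (P2), a rule of width $h$ takes at least $\binom mh^{\Omega(1)}/m^{O(1)}$ steps. Hence a family of scoring rules has polynomial-time algorithms if and only if its width is bounded. In particular, the optimal exponent of $m$ for top-$\ell$ rules is $\Theta(\ell)$ as $\ell$ grows.

## 6 Discussion and Future Work

The choice of noise in the learning stage decides which rules can be aggregated exactly in polynomial time. Under TV the relevant quantity is the degree of the score vector. Under PL, assuming (P2), it is the width. Some regularity of the gates is necessary for such results. With merely continuous gates, Kolmogorov's superposition theorem [16] computes each $S_a$ on a bounded box in $O(m^2)$ steps.

We leave open the factor $m$ in Corollary 5.3(3), the exact exponent for top-$\ell$ rules under PL, and the optimal times for Copeland and maximin. We also do not know whether algorithms of fixed arity can find the TV plurality winner in any finite time when $m$ is large.

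## A Two Tied Elections

In both models the $S_a$ are analytic and have a constant sum. They are unchanged when the same number is added to all parameters. For $b\ne a$,

$$\partial_bS_a=-\int\varphi(t-\theta_a)\varphi(t-\theta_b)\,\mathbb E\big[s_{m-I_t-1}-s_{m-I_t}\big]\,dt,$$

where $I_t$ counts the alternatives other than $a,b$ with utility below $t$. This is negative, because $I_t$ takes each value $0,\dots,m-2$ with positive probability. By symmetry there is $\kappa>0$ such that, at $\theta=0$,

$$\partial_bS_a=-\kappa\quad(b\ne a),\qquad\partial_aS_a=(m-1)\kappa.\tag{3}$$

We apply Lemma 4.1 to the total scores $F_a$ in two elections.

**The full tie.** Let $C=A$, $\theta^1=(y,0)$ with $y\in\mathbb R^{m-1}$, and $x=(\theta^2,\dots,\theta^n)$, all near $0$. By (3), the score differences with the last alternative have Jacobian $m\kappa I$ in $y$. Writing $S=(S_a)_a$, the tie is described by

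$$S(f(x),0)+\sum_{i=2}^nS(\theta^i)=\text{const}.\tag{4}$$

**The two-way tie.** Let $C=\{a,b\}$ consist of the first two alternatives, and put $D=S_a-S_b$. Fix a small $\varepsilon>0$. Let $\theta^1=(y,\varepsilon,0,\dots,0)$ with $y$ near $\varepsilon$, let $x=\theta^2$ be near $0$, and fix all other agents at $0$.

By (3), both $a$ and $b$ lead all other alternatives, and $\psi(y)=D(\theta^1)$ has positive derivative. The tie is described by

$$D(x)=-\psi(f(x)).\tag{5}$$

## B Various Proofs

### Proof for Lemma 4.1

Call $B\times(0,\eta_0)$ a *strip* when $B$ is a box and $\eta_0>0$. We use three standard facts about an o-minimal expansion of the real field [9, 10].

- **(O1)** A definable set is measurable, and either is null or contains a box. It has finitely many connected components, each definable.
- **(O2)** A definable function of $\eta$ has a limit in $[-\infty,\infty]$ as $\eta\downarrow0$.
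- **(O3)** Given $d$ and finitely many definable sets and functions on a strip, there is a smaller strip on which the functions are $C^d$ and which each set contains or misses.

Fact (O3) follows from $C^d$ cell decomposition, by taking the lowest band over an open cell.

*Step 1: the region where $a$ wins lies in a cone.* Fix $a\in C$. Let $J$ be the Jacobian in the statement, and put $v=J(y-f(x))$. On a small neighborhood of $(x_0,y_0)$, the mean value theorem gives $(F_a-F_b)_{b\ne a}=v+e$ with $\|e\|_1\le\|v\|_1/4$. If $a$ is a maximizer, then $v+e\ge0$, so

$$\textstyle\sum_bv_b\ \ge\ \|v+e\|_1-\|e\|_1\ \ge\ \|v\|_1/2.$$

Hence there are $\gamma>0$ and an open ball $\Lambda_a$ around $-J^{\mathsf T}\mathbf 1$ such that

$$\lambda\cdot(y-f(x))\le-\gamma\|y-f(x)\|\quad\text{whenever }\lambda\in\Lambda_a\text{ and }a\text{ is a maximizer at }(x,y).\tag{6}$$

We work in a bounded box $U$ on which this holds for every $a$. Choose a box $B$ and a closed box $Q$ with $\overline B\times Q\subset U$ and $f(\overline B)\subset\operatorname{int}Q$. We shrink them as needed.

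*Step 2: one path of the tree approximates $f$.* We construct a path with label $a$, a function $G\ge0$ of its tested values, and a factor $\rho(\eta)$. The function $G$ is analytic, and definable over $B\times Q$. For $\lambda\in\Lambda_a$, let $y_\eta(x)$ be the lexicographically least minimizer of

$$\rho(\eta)G(x,y)-\lambda\cdot y$$

over those $y\in Q$ at which $G$ is defined. We show that $y_\eta(x)\to f(x)$ for each $x\in B$ as $\eta\downarrow0$. Call a test on a path *strict* if its outcome on that path is nonzero.

*Case (a).* Run the tree on the points $(x,f(x))$. At each test, the tested value either vanishes on the current box or has a constant nonzero sign on a smaller box. So, after shrinking $B$, all these points follow one path. Let $a$ be its label.

Shrink $B$ and $Q$ around one such point, so that near $\overline B\times Q$ all gates on the path are defined and all strict tests keep their signs. Let $G$ be the sum of the squares of the other tested values, and let $\rho=1/\eta$. On $\overline B\times Q$ the function $G$ is definable in $\mathbb R_{\rm an}$. It vanishes at $(x,f(x))$, and all its zeros follow the path.

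Comparing $y_\eta$ with $f(x)$ gives
$$0\le G(x,y_\eta)\le\eta\,\lambda\cdot(y_\eta-f(x)).$$
So every limit point $y^*$ of $y_\eta$ has $G(x,y^*)=0$ and $\lambda\cdot(y^*-f(x))\ge0$. By (6), $y^*=f(x)$.

*Case (b).* For each path, consider the open subset of $U$ on which its gates are defined and its strict tests have the prescribed signs. Call a component of this set *good* if the remaining tests vanish identically on it. There are finitely many good components. They cover almost all of $U$, since a nonzero analytic function on a connected open set has a null zero set.

By Fubini's theorem, for almost every $x$ the point $f(x)$ is in the closure of the fiber $\Omega_x$ of some good component $\Omega$. By (O1), one $\Omega$ works for all $x$ in a smaller box $B$. All points of $\Omega$ follow its path. The label $a$ of that path is a maximizer almost everywhere on $\Omega$, and hence everywhere on $\Omega$ by continuity.

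On $\Omega$ put $G=\sum g^{-2}$, where $g$ ranges over the values of the strict tests, and let $\rho=\eta$. A boundary point of $\Omega$ in $U$ cannot follow the whole path, since it would then belong to $\Omega$. By continuity, it leaves the path at a strict test whose value there is $0$. So $G\to\infty$ at such points, and the minimizers form a nonempty compact set.

For each $y'\in\Omega_x\cap Q$ we have $\lambda\cdot y_\eta\ge\lambda\cdot y'-\eta G(x,y')$. Let $\eta\downarrow0$ and then $y'\to f(x)$. This gives $\liminf\lambda\cdot y_\eta\ge\lambda\cdot f(x)$, and (6) gives $y_\eta\to f(x)$.

*Step 3: the minimizers are nondegenerate.* For each $(x,\eta)$, Sard's theorem says that almost every $\lambda$ is a regular value of $y\mapsto\rho(\eta)\nabla_yG(x,y)$. By Fubini's theorem we can fix $\lambda\in\Lambda_a$ that is regular for almost every $(x,\eta)$. By (O3), there is a strip on which $\lambda$ is always regular and $y_\eta(x)$ is $C^d$ and interior to $Q$. On this strip,

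$$\nabla_yG(x,y_\eta(x))=\lambda/\rho(\eta),\qquad\det\nabla_y^2G(x,y_\eta(x))\ne0.\tag{7}$$

In particular, $y_\eta$ is analytic in $x$.

*Step 4: the derivatives converge.* Let $u(x,\eta)$ be definable and $C^1$ on a strip, with $u\to0$ pointwise as $\eta\downarrow0$. By (O2), $\partial u/\partial x_i$ has a pointwise limit.

Suppose this limit is nonzero on a set of positive measure. By (O1), for some $\delta>0$ and some choice of sign, the limit of $\pm\partial u/\partial x_i$ exceeds $\delta$ on a box. By (O3), $\pm\partial u/\partial x_i>\delta$ on a strip. Integrating along a segment in direction $x_i$ contradicts $u\to0$. Thus the limit is zero almost everywhere, and so on some box.

Apply this repeatedly, starting with the coordinates of $y_\eta-f$. We obtain a box $B$ on which all derivatives of $y_\eta$ up to order $d$ converge pointwise to those of $f$.

*Step 5: part 1.* For each gate on the path, list its partial derivatives of orders $1,\dots,d+1$ at its argument. For each test, list the tested value. This list has at most $K=T\binom{r+d+1}{r}$ entries.

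By the chain rule, the derivatives of $G$ up to order $d+1$ are fixed rational functions of the list. By implicit differentiation of (7), so are the derivatives of $y_\eta$ of orders $1,\dots,d$, with the list evaluated at $(x,y_\eta(x))$. These rational functions do not depend on $x$ or $\eta$, and their denominators are nonzero at the lists in question.

Any $K+1$ rational functions of $K$ variables satisfy a nonzero polynomial relation. So any $K+1$ of these derivatives of $y_\eta$ satisfy a relation independent of $x$ and $\eta$. By Step 4, the corresponding derivatives of $f$ satisfy it on $B$.

*Step 6: part 2.* Here $y$ is a scalar. Fix $x\in B$ and a small $\eta$. The function $G$ is computed by $O(T)$ gates. Replace each gate by its Taylor polynomial of degree $d+1$ around the argument it receives at $(x,y_\eta(x))$, and differentiate the resulting circuit in $y$.

This gives a circuit of size $(T+\dim x)(d+1)^{O(r)}$ for a polynomial $E$ that agrees with $\partial_yG-\lambda/\rho$ to order $d$ at this point. Let $\beta\ne0$ be the value of $\partial_y^2G$ there, and set

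$$Y_0=y_\eta(x),\qquad Y_{i+1}(u)=Y_i(u)-E(x+u,Y_i(u))/\beta.$$

By induction, $Y_i(u)=y_\eta(x+u)+O(\|u\|^{i+1})$ for $i\le d$. Truncating $Y_d$ gives a circuit of the claimed size for the Taylor polynomial of $y_\eta$. Let $\eta\downarrow0$ and use Step 4. ∎

### Proof for Lemma 4.2

The $H_R$ extend to entire functions, and we work with meromorphic functions on $\mathbb C^m$. We use two classical theorems.

- **Liouville** [2, 22]. For $\alpha\ne0$, the function $e^{-\alpha z^2}$ has no elementary antiderivative.
- **Ostrowski–Kolchin** [15]. Let $L\supseteq\mathbb C$ be a field of meromorphic functions closed under partial derivatives. Suppose $u_1,\dots,u_s$ have all first partial derivatives in $L$ and are algebraically dependent over $L$. Then a nontrivial $\mathbb C$-linear combination of them lies in $L$.

Also, the exponentials of distinct real quadratic forms are linearly independent over $\mathbb C(\theta)$. This follows by comparing growth along a generic real line through $0$.

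*Step 1: a triangular system.* Let $\bar\theta_R$ be the mean of the $\theta_a$ with $a\in R$. For $b\notin R$ put

$$\gamma_R=\exp\Big(-\sum_{a\in R}(\theta_a-\bar\theta_R)^2\Big),\qquad K_R=H_R/\gamma_R,\qquad z_{R,b}=\bar\theta_R-\theta_b.$$

If $|R|=p$, then
$$\prod_{a\in R}\varphi(t-\theta_a)=\pi^{-p/2}\gamma_R\,e^{-p(t-\bar\theta_R)^2},\qquad \gamma_{R\cup b}/\gamma_R=\exp\big(-\tfrac p{p+1}z_{R,b}^2\big).$$
Shifting $t$ by $\bar\theta_R$ shows that $K_R$ depends only on the $z_{R,b}$. So (2) gives

$$dK_R=\sum_{b\notin R}K_{R\cup b}\,\omega_{R,b},\qquad\omega_{R,b}=\exp\big(-\tfrac p{p+1}z_{R,b}^2\big)\,dz_{R,b}.\tag{8}$$

When $|R|=q+1$, only $Y=\emptyset$ contributes to $H_R$, so $K_R$ is a nonzero constant.

If $q=1$, this says that $H_{\{a,b\}}$ is a nonzero multiple of $e^{-(\theta_a-\theta_b)^2/2}$. The forms $(\theta_a-\theta_b)^2$ are linearly independent. Hence distinct monomials in the $H_{\{a,b\}}$ are linearly independent, and we are done. Assume from now on that $q\ge2$.

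Let $L_{q+1}$ be the field generated over $\mathbb C(\theta)$ by the exponentials of all real quadratic forms. For $p=q,\dots,2$, put $L_p=L_{p+1}(K_R:|R|=p)$. By (8), these fields are closed under partial derivatives. We prove the following two statements by downward induction.

- **$(E_p)$**, for $2\le p\le q+1$: no nontrivial $\mathbb C$-linear combination of the $\omega_{R,b}$ with $2\le|R|<p$ equals $du$ for some $u\in L_p$.
- **$(I_p)$**, for $2\le p\le q$: the $K_R$ with $|R|=p$ are algebraically independent over $L_{p+1}$.

Since $0\ne\gamma_R\in L_{p+1}$, statement $(I_p)$ implies the lemma.

*Step 2: proof of $(E_{q+1})$.* For $|R|\ge2$, any nonzero real multiple of $z_{R,b}$ determines $(R,b)$. Its support is $R\cup b$, and $b$ is the only index whose coefficient differs in sign from all the others. So the quadratic exponents of the forms $\omega_{R,b}$ are distinct. Choose a linear functional $\chi$ on quadratic forms that separates them.

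For a quadratic form $P$ and $g\in\mathbb C(\theta)$, set $\Delta(ge^P)=\chi(P)ge^P$. By the linear independence of the exponentials, this defines a derivation of $L_{q+1}$. It commutes with all partial derivatives.

Suppose $du=\sum_i\beta_i\omega_i$, where $\omega_i$ has exponent $P_i$. Then $d(\Delta^ju)=\sum_i\beta_i\chi(P_i)^j\omega_i$ for every $j$. Inverting a Vandermonde matrix shows that each $\omega_i$ with $\beta_i\ne0$ has a primitive in $L_{q+1}$. Restricting that primitive to a generic line gives an elementary antiderivative of $e^{-\alpha z^2}$ with $\alpha>0$. This contradicts Liouville's theorem.

*Step 3: the induction.* Let $2\le p\le q$. Assume $(E_{p+1})$, and also $(I_{p+1})$ if $p<q$.

**Claim.** Suppose $u\in L_{p+1}$ and
$$du=\sum_{|R|=p}\lambda_R\,dK_R+\omega,$$
where $\lambda_R\in\mathbb C$ and $\omega$ is a $\mathbb C$-linear combination of the $\omega_{R,b}$ with $2\le|R|<p$. Then all $\lambda_R$ and all coefficients of $\omega$ vanish.

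If $p=q$, the coefficients $K_{R\cup b}$ in (8) are nonzero constants, so the claim follows from $(E_{q+1})$.

If $p<q$, fix $R'$ of size $p+1$. By $(I_{p+1})$, the formal derivative $\Delta_{R'}=\partial/\partial K_{R'}$ is a derivation of $L_{p+1}$ over $L_{p+2}$. It commutes with each $\partial_a$. Indeed, the commutator is a derivation that vanishes on $L_{p+2}$ and, by (8), on the generators of $L_{p+1}$. Applying $\Delta_{R'}$ to the equation gives

$$d(\Delta_{R'}u)=\sum_{b\in R'}\lambda_{R'\setminus b}\,\omega_{R'\setminus b,\,b}.$$

By $(E_{p+1})$ these coefficients vanish. Every $R$ lies in some $R'$, so all $\lambda_R$ vanish. Then $du=\omega$, and $(E_{p+1})$ finishes the claim.

The claim with $\omega=0$ and the Ostrowski–Kolchin theorem give $(I_p)$.

To prove $(E_p)$, suppose $dv=\omega$ with $v\in L_p$ and $\omega$ as in the claim. For $|R|=p$, the derivation $\Delta_R=\partial/\partial K_R$ of $L_p$ again commutes with partial derivatives. It annihilates the coefficients of $\omega$, so $\Delta_Rv$ is a constant $\lambda_R$. Then $u=v-\sum_R\lambda_RK_R$ is annihilated by all $\Delta_R$, and so lies in $L_{p+1}$. The claim applied to $u$ shows that $\omega$ is trivial. ∎

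### Proof for Theorem 5.1

Use the full tie and $d=p-1$. Let $\tau$ be the transcendence degree of the derivatives of $S$ of orders $1,\dots,d$. By (2) and Lemma 4.2, $\tau\ge\binom mp$.

On the box given by Lemma 4.1, consider these derivatives evaluated at $\theta^2,\dots,\theta^n$. The $n-1$ families are analytic in disjoint sets of variables, so together they have transcendence degree $(n-1)\tau$.

Differentiating (4) with respect to $\theta^i$ expresses each of them as a polynomial in two other families:

- the derivatives of $f$ of orders $1,\dots,d$, which have transcendence degree at most $T\binom{r+p}{p}$ by Lemma 4.1;
- the derivatives of $S$ of orders $1,\dots,d$ evaluated at $(f(x),0)$, which have transcendence degree at most $\tau$, since substitution preserves polynomial relations.

Hence $(n-1)\tau\le T\binom{r+p}p+\tau$, which gives the bound. Only inputs near $0$ were used. ∎

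### Proof for Theorem 5.4

For plurality, use the two-way tie and $d=\lfloor(m-2)/2\rfloor$. For a $d$-set $R\subseteq A\setminus\{a,b\}$, differentiating $D$ once in each coordinate of $R$ gives $\pm(H_{R\cup a}-H_{R\cup b})$. By Lemma 4.2, these $\binom{m-2}d$ functions are algebraically independent.

By (5), they are polynomials in the derivatives of $f$ of orders $1,\dots,d$ and the $d$ functions $\psi'(f),\dots,\psi^{(d)}(f)$. So Lemma 4.1 gives

$$T\ \ge\ \Big(\binom{m-2}d-d\Big)\Big/\binom{r+d+1}{r},\tag{9}$$

which is $2^m/m^{O(1)}$ for fixed $r$.

For STV, fix $3m-2$ agents whose parameter gaps are so large that they rank as follows with probability close to 1:

- two agents rank $a$ first and $b$ second;
- two agents are obtained from these by exchanging $a$ and $b$;
- for each other alternative $c$, three agents rank $c$ first and $a,b$ next, with equal parameters for $a$ and $b$.

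Add two agents with parameters $(y,0,\dots,0)$ and $x$, both near $0$. In every round, these two give nearly the same amount to all remaining alternatives. We leave that common amount out of the tallies.

In the first round, $a$ and $b$ have about 2 votes each and all others about 3. So one of $a,b$ is removed. In every later round, the survivor has at least about 4 votes and all others about 3. So the survivor wins.

Thus the STV winner is whichever of $a,b$ has the higher first-round plurality score. The fixed agents treat $a$ and $b$ symmetrically, so the tie satisfies (5) with $\psi(y)=D(y,0,\dots,0)$. By (3), $\psi'(0)>0$. Hence (9) holds again. ∎

### Proof for Proposition 5.5

It suffices to compute all scores for one PL component. By (1), for each $j\ge1$ with $c_j\ne0$ we need the sums $\sum_{X\ni a,\,|X|=j+1}1/w(X)$ for all $a$.

For Borda put $Y=X$, so $|Y|=2$. For a top-$\ell$ rule put $Y=A\setminus X$, so $|Y|\le\ell-1$. In both cases $w(X)=\alpha\pm w(Y)$ for a number $\alpha$ independent of $Y$. It is enough to sum $1/(\alpha\pm w(Y))$ over all $p$-sets $Y$, and over those containing each $a$, in $O(m^{\lceil p/2\rceil}\log^3m+m)$ steps. This is immediate for $p\le1$.

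For $p\ge2$, order $A$ and build a balanced binary tree on it. Split $Y$ into its first $\lceil p/2\rceil$ elements $Y'$ and the rest $Y''$. Assign $Y$ to the unique node whose left child contains $\max Y'$ and whose right child contains $\min Y''$.

The pairs $(Y',Y'')$ assigned to a node form a Cartesian product. Their terms form a matrix $1/(\xi_i-\zeta_j)$ with no zero denominator. Its row sums are $P'(\xi_i)/P(\xi_i)$, where $P(z)=\prod_j(z-\zeta_j)$, and its column sums have the same form. Fast multiplication and multipoint evaluation [1] compute them in $O(\nu\log^2\nu)$ steps, where $\nu$ is the number of rows plus columns.

Each $Y'$ or $Y''$ occurs at $O(\log m)$ nodes. Add each row sum to the totals of the members of its $Y'$, and each column sum to those of its $Y''$. The sum of all row sums is the sum over all $Y$. This gives the required values in the stated time. ∎

### Proof for Theorem 5.6

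*Step 1: Taylor expansions at complex weights.* By (1),

$$D(w)=\sum_{|X|\ge2}c_{|X|-1}\,\frac{w_a\mathbf 1_{a\in X}-w_b\mathbf 1_{b\in X}}{w(X)}.$$

Let $D_i(w;u)$ be the part of $D(w+u)$ that is homogeneous of degree $i$ in $u$. Use the two-way tie, with the weights of agent 2 as the coordinates $x$. This adds $m$ logarithm gates.

Apply Lemma 4.1(2) with $d=N\le m$, and substitute the Taylor polynomial of $f$ into that of $\psi$. By (5), for $i\le N$ and all $w$ in a real box, $D_i(w;\cdot)$ has border complexity at most $s=Tm^{O(r)}$.

The coefficients of $D_i(w;\cdot)$ are rational in $w$, and the polynomials of border complexity at most $s$ form a Zariski-closed set. So the same bound holds at every complex $w$ with no vanishing nonempty subset sum.

*Step 2: weights whose zero sums are the perfect matchings.* Choose $j$ with $c_j\ne0$ and $\min(j,m-1-j)=h$. Divide the edges of $\Gamma$ into $g=\lfloor h/2\rfloor$ blocks, each of size at most $\lfloor\log_2((m-1)/h)\rfloor$.

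For each block and each subset of it, reserve an alternative other than $a,b$, called an *item*. There are at most $(m-1)/2$ items. So at least $h$ members of $A\setminus\{a\}$ are non-items, and $b$ is one of them.

For $X\subseteq A$, let $\xi\in\{0,1\}^{A\setminus\{a\}}$ be the indicator of $X\setminus\{a\}$. Put $\zeta=\xi$ if $j=h$, and $\zeta=\mathbf 1-\xi$ otherwise. For an edge $e$, let $\chi_e$ be the sum of $\zeta$ over the items whose subset contains $e$. Impose these linear equations:

- in each block, $\zeta$ sums to 1 over the items;
- $\zeta$ is 1 on a fixed set of $h-g$ non-items and 0 on the other non-items;
- at each vertex of $\Gamma$, the $\chi_e$ of the incident edges sum to 1.

The solutions $\xi$ correspond bijectively to the perfect matchings, with indicator $\chi$. Each has $\sum\zeta_c=h$ and so $\sum\xi_c=j$. Append the latter as the last equation, and write the system over the integers as $W\xi=\beta$. For a large integer $Z$, put

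$$w^*_c=\sum_iZ^iW_{ic}\quad(c\ne a),\qquad w^*_a=-\sum_iZ^i\beta_i.$$

Then $w^*(X)=0$ if and only if $W\xi=\beta\,\mathbf 1_{a\in X}$. If $a\notin X$, the last equation forces $X=\emptyset$. So the nonempty zero-sum sets are exactly the sets $X_M\ni a$ that encode perfect matchings $M$. Each has size $j+1$.

Since $b$ is a non-item, $\nu=w^*_a-w^*_b\mathbf 1_{b\in X_M}$ does not depend on $M$. It is nonzero, because its leading coefficient in $Z$ is $-j$ or $-j-1$.

*Step 3: extracting the permanent.* Let $w^t$ be $w^*$ with $t$ added to coordinate $a$. For $0<t<1$, no nonempty subset sum of $w^t$ vanishes, so Step 1 applies. Only the sets $X_M$ contribute a pole at $t=0$, and

$$\lim_{t\downarrow0}t^{i+1}D_i(w^t;u)=(-1)^ic_j\,\nu\sum_Mu(X_M)^i.$$

Hence $\sum_Mu(X_M)^i$ has border complexity $O(s)$ for each $i\le N$.

For edge variables $v_e$, the sum $\sum_e\chi_ev_e$ is affine in $\xi$. Substitute its constant term for $u_a$ and its coefficient of $\xi_c$ for $u_c$. Then $u(X_M)=\sum_{e\in M}v_e$.

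Finally, substitute for $v_e$ the Taylor polynomial of $\log(1+z_e)$ of degree $N$. Up to order $N$,

$$\sum_{i=0}^N\frac1{i!}\sum_M\Big(\sum_{e\in M}v_e\Big)^i\quad\text{agrees with}\quad\sum_M\prod_{e\in M}(1+z_e).$$

The right side has degree at most $N$, so truncation recovers it exactly. Replacing $z_e$ by $z_e-1$ gives $\mathrm{per}_\Gamma$. These operations increase border complexity by a factor $m^{O(1)}$. ∎
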